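\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\hG}{\widehat{\mathcal G}}
\newcommand{\al}{\alpha}
\newcommand{\hal}{\widehat\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Nonrandom Stable Manifolds of Nonlinear\\ Regime-switching Jump Diffusions}
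\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper describes how a switching jump diffusion can approach an equilibrium whose linearization has both growing and decaying solutions. We assume that the coefficients have a $C^{1+\theta}$-type expansion at the equilibrium, that the switching rates approach an irreducible generator at a H\"older rate, and that the linearized jumps are uniformly invertible. The noise may be arbitrarily degenerate. First, a positive top Lyapunov exponent is shown to imply instability in probability. Next, suppose that no Furstenberg--Kifer exponent of the linearization is zero. Then almost every path that stays near the equilibrium converges exponentially, and after a finite time it lies on a \emph{nonrandom} Lipschitz manifold, one for each regime, tangent to the nonrandom stable subspace. For smooth coefficients the manifolds can be taken $C^k$ for any given $k$. For analytic coefficients they can be replaced by a single locally invariant analytic set, off which every solution escapes. Examples show that the manifold theorem fails for $C^1$ coefficients, and that it fails for smooth coefficients when an exponent is zero.

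\vskip 0.1 true in \noindent{\bf Key Words.} jump diffusion, state-dependent switching, saddle point, stable manifold, Furstenberg--Kifer filtration, instability in the first approximation.

\vskip 0.1 true in \noindent{\bf Brief Title.} Nonrandom Stable Manifolds
\end{abstract}

\section{Introduction}

Models of networks, populations, and markets often combine Brownian noise, Poisson impulses, and a regime that changes at a rate depending on the state. When such a system has an equilibrium, a basic question is which trajectories approach it. For an ordinary differential equation at a hyperbolic equilibrium, the stable manifold theorem gives the answer. We look for the corresponding statement for regime-switching jump diffusions.

Yang and Yin \cite{YY} studied several kinds of stability for these processes, using linearization and the dependence of solutions on initial data. The linearization criteria there and in \cite{KZY,NY,YX} apply when all solutions of the linear system decay, or when all of them grow. The same holds for the classical theorems of Khasminskii \cite[Chapter 7]{Kh}, and for the results of Baxendale \cite{Bax} and of Bena\"{\i}m and Strickler \cite{BS}. For the remaining case, that of a saddle, the closest work known to us is Strickler's \cite{Str}. It treats randomly switched vector fields that are assumed to leave a given linear subspace invariant. In general the regimes have different stable manifolds, the noise is tangent to none of them, and there is no such subspace.

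Two other theories bear on the problem. The random stable manifold theorem \cite{MS,Ru} produces a manifold that depends on the whole future of the noise. It can be used to exclude convergence from almost every initial point, as in \cite{CLL}, but it does not say which points converge with positive probability. It also requires a smooth flow, which state-dependent switching does not provide; see \cite{NYZ} for the weaker differentiability that survives. The nonconvergence theorems of \cite{Pem,RT} apply to individual solutions, but they require a lower bound on the noise in the unstable directions.

We show that the convergent paths are confined to a set that does not depend on the noise. Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen} proved that, under a product of independent random matrices, each fixed vector has a nonrandom growth rate. The vectors with negative rate form a nonrandom subspace $E_0$, which can be smaller than the random stable subspace. Our main theorem is a nonlinear counterpart of this fact. Throughout, we assume H\"older remainders in the linearization of the coefficients and rates, an irreducible limiting generator, and uniformly invertible linearized jumps. Under these conditions a positive top exponent implies instability in probability. If none of the nonrandom growth rates is zero, we obtain the following.
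\begin{enumerate}[(i)]
\item Almost every path that stays near the origin converges exponentially. From some time on, it lies exactly on a nonrandom Lipschitz manifold that is tangent to $E_0$ and depends only on the current regime (Theorem~\ref{main}).
\item For smooth coefficients, these manifolds can be chosen of any prescribed finite smoothness (Theorem~\ref{smooth}).
\item For analytic coefficients, there is an analytic set with the following property. A point near the origin has a positive chance of staying near the origin if and only if it belongs to this set (Theorem~\ref{analytic}).
\end{enumerate}
The argument for (i) rests on L\'evy's zero-one law. A convergent path eventually visits only points from which convergence is very likely. Any two such points converge under a common realization of the noise, and this restricts their relative position. For (ii) we use the same observation for a bounded number of points, together with Fefferman's finiteness theorem for the Whitney extension problem.

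In the deterministic theory $C^1$ coefficients suffice, and zero eigenvalues merely replace the stable manifold by a center-stable manifold. Neither fact carries over. In particular, we construct a smooth It\^o equation in $\rr^4$ that agrees to infinite order at the origin with an unstable linear ordinary differential equation. Its solutions nevertheless tend to the origin almost surely, from almost every initial point.

Section~\ref{sec:form} sets up the model and the linear theory. Section~\ref{sec:inst} treats instability, and Section~\ref{sec:man} constructs the manifolds. Smooth and analytic coefficients are taken up in Sections~\ref{sec:smooth} and~\ref{sec:an}. Section~\ref{sec:exm} contains the examples, and Section~\ref{sec:fur} lists what remains open.

\section{Formulation}\label{sec:form}

We write $B_\delta$ for the open ball of radius $\delta$ about $0$. The letters $K$ and $c$ denote positive constants that may change from line to line. Let $\M=\{1,\dots,m\}$, and let $w$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson measure on $[0,\infty)\times\Gamma$ with intensity $\lambda\,dt\,\pi(d\ga)$, where $0<\lambda<\infty$ and $\pi$ is a probability measure. As in \cite{YY}, consider in $\rr^r$ the equation
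\begin{equation}\label{sys}
dX(t)=b(X(t),\al(t))dt+\sum_{l=1}^d\sigma_l(X(t),\al(t))dw_l(t)+\int_\Gamma g(X(t^-),\al(t^-),\ga)N(dt,d\ga).
\end{equation}
The regime $\al(t)\in\M$ has rate matrix $Q(x)=(q_{ij}(x))$. To realize it, take further independent Poisson measures $N_{ij}$, $i\ne j$, on $[0,\infty)^2$ with Lebesgue intensity. The regime passes from $i$ to $j$ at time $t$ when $N_{ij}$ has an atom $(t,z)$ with $z<q_{ij}(X(t^-))$. We write $\PP_{x,i}$ for the law of the solution starting from $(x,i)$, and put
\[\tau_\delta=\inf\{t\ge0:|X(t)|\ge\delta\},\qquad \overline\Lambda(X)=\limsup_{t\to\infty}\frac1t\log|X(t)|.\]
The following two conditions are in force in Sections~\ref{sec:form}--\ref{sec:an}.

\begin{itemize}
\item[(A1)] The functions $b(\cdot,i)$, $\sigma_l(\cdot,i)$, and $g(\cdot,i,\ga)$ vanish at $0$ and are Lipschitz, uniformly in $i$ and $\ga$. The function $g$ is measurable, and $Q$ is bounded and Borel.
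\item[(A2)] There are $\theta\in(0,1]$ and matrices $A(i)$, $S_l(i)$, $G(i,\ga)$ such that
\[b(x,i)-A(i)x,\qquad \sigma_l(x,i)-S_l(i)x,\qquad g(x,i,\ga)-G(i,\ga)x\]
have Lipschitz constants at most $K\rho^\theta$ on $B_\rho$ for $\rho\le1$. The inverses $(I+G(i,\ga))^{-1}$ exist and are bounded. There is an irreducible generator $\widehat Q=(\hat q_{ij})$ with $|Q(x)-\widehat Q|\le K|x|^\theta$.
\end{itemize}

Under (A1), interlacing gives a unique strong solution, and it is a Markov process. The bound on the remainders in (A2) holds when the coefficients are $C^{1+\theta}$ near $0$, uniformly in $\ga$. Any of $\sigma_l$ and $g$ may vanish, and $m=1$ is allowed.

Let $\hal$ be the Markov chain obtained from the $N_{ij}$ with the rates $\hat q_{ij}$. The linearization of \eqref{sys} is
\begin{equation}\label{lin}
dY=A(\hal)Ydt+\sum_lS_l(\hal)Ydw_l+\int_\Gamma G(\hal(t^-),\ga)Y(t^-)N(dt,d\ga).
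\end{equation}
By a \emph{linear system} we mean any equation of this form on a finite-dimensional Euclidean space $V$, with $G$ and $(I+G)^{-1}$ bounded. Denote its generator by $\hG$ and its fundamental matrix by $M(t)$. The variables $\sup_{t\le T}|M(t)^{\pm1}|$ have moments of all orders, uniformly in the path of $\hal$. A subspace $E$ is \emph{invariant} if it is preserved by all $A(i)$ and $S_l(i)$, and by $G(i,\ga)$ for $\pi$-a.e.\ $\ga$. Exceptional null sets are removed from $\Gamma$ as they arise. We identify $V/E$ with $E^\perp$ and write $\Pi$ for the orthogonal projection onto $E^\perp$.

We use two classical results. The first is from \cite{FK,Hen}. If $M_1,M_2,\dots$ are i.i.d.\ invertible matrices with $\log^+|M_1^{\pm1}|$ integrable, then for each $v\ne0$ the sequence $n^{-1}\log|M_n\cdots M_1v|$ converges a.s.\ to a constant.

The second is the multiplicative ergodic theorem \cite[Chapter 3]{Arn}. There are constants $\chi_j$ and, almost surely, a random basis $(e_j)$ with dual basis $(e_j^*)$ such that
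\begin{equation}\label{met}
|M(n)e_j|=e^{\chi_jn+o(n)},\qquad |e_j^*M(n)^{-1}|=e^{-\chi_jn+o(n)}.
\end{equation}
Here the second estimate follows from the first, Cramer's rule, and $n^{-1}\log|\det M(n)|\to\sum\chi_j$. The theorem applies when $\hal$ is stationary, and hence for every initial regime. Let $P_a$ be the random projection onto ${\rm span}\{e_j:\chi_j<a\}$ along the other $e_j$.

\begin{lem}\label{FKlem}
For a linear system and $v\ne0$, the limit $\Lambda(v)=\lim_{t\to\infty}t^{-1}\log|M(t)v|$ exists a.s. It is nonrandom and does not depend on $\hal(0)$. With $\Lambda(0)=-\infty$, each set $E_a=\{v:\Lambda(v)<a\}$ is an invariant subspace. For $v\notin E_a$, the class of $v$ in $V/E_a$ also has exponent $\Lambda(v)$.
\end{lem}

\para{Proof.} Let $\hal(0)=i$. Cut time at the successive entrances of $\hal$ into $i$, or at the integers if $m=1$. The propagators over these cycles are i.i.d., and the supremum of $\log^+|M(t)^{\pm1}|$ over the first cycle is integrable. Thus a nonrandom limit $\Lambda_i(v)$ exists. Let $E_a(i)=\{\Lambda_i<a\}$, which is a subspace.

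By the Markov property, $M(t)E_a(i)\subset E_a(\hal(t))$ a.s. The event $\{\hal(t)=j\}$ has positive probability, and conditionally on it $M(t)\to I$ in probability as $t\downarrow0$. Hence $E_a(i)\subset E_a(j)$ for all $i$, $j$, and $a$, so $\Lambda_i$ does not depend on $i$. For $v\in E_a$, the semimartingale $\Pi M(t)v$ vanishes identically. So do its drift, its diffusion coefficients, and the compensator of its squared jumps. Letting $t\downarrow0$ shows that $E_a$ is invariant.

The range of $P_{a'}$ consists of the vectors with growth rate less than $a'$. Almost surely it contains $E_{a'}$, and a given $v\notin E_{a'}$ a.s.\ lies outside it. Since $M(n)E_a=E_a$, we get for $a'\ge a$
\begin{equation}\label{key}
(I-P_{a'})M(n)^{-1}\Pi M(n)=I-P_{a'},\qquad |(I-P_{a'})M(n)^{-1}|\le e^{-a'n+o(n)}.
\end{equation}
Taking $a'=\Lambda(v)$ gives $|\Pi M(n)v|\ge e^{\Lambda(v)n-o(n)}$, which proves the last assertion.\qed

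\begin{defn}{\rm
The finitely many values of $\Lambda(v)$, $v\ne0$, are the \emph{Furstenberg--Kifer (FK) exponents}. The equilibrium of \eqref{sys} is \emph{hyperbolic} if $0$ is not an FK exponent of \eqref{lin}. A \emph{Lipschitz (or $C^k$) manifold tangent to $E$} is the graph of a Lipschitz (or $C^k$) map $h:E\cap\overline{B}_\delta\to E^\perp$ with $h(y)=o(|y|)$, for some $\delta>0$.}
\end{defn}

The FK exponents are among the $\chi_j$, and the largest is the top Lyapunov exponent $\Lambda_{\max}$. In particular, the equilibrium is hyperbolic whenever all $\chi_j\ne0$.

Call a function $H$ on $(V\setminus\{0\})\times\M$ \emph{logarithmic} if it is smooth in $v$ and $H(sv,i)=H(v,i)+\log s$ for $s>0$. Then $H-\log|v|$ is bounded, and $\hG H$ is continuous and homogeneous of degree $0$. The next lemma uses the time averaging familiar from converse Lyapunov theorems \cite{Kh,YY}.

\begin{lem}\label{loglem}
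If all FK exponents of a linear system lie in $(a,a')$, there is a logarithmic $H$ with $a<\hG H<a'$.
\end{lem}

\para{Proof.} Put $u_t(v,i)=\EE_i\log|M(t)v|$ and $f=\hG\log|\cdot|$. For $|v|=1$, It\^o's formula gives $u_T=\int_0^T\EE f(\Theta(t),\hal(t))dt$, where $\Theta=Y/|Y|$. It also shows that $T^{-1}\log|M(T)v|$, $T\ge1$, is bounded in $L^2$. So $u_T/T\to\Lambda$ boundedly on the unit sphere.

We claim that $a<u_T/T<a'$ on the sphere for some $T$. Otherwise there are $T_n\to\infty$ and initial data at which this fails. The corresponding time-averaged laws of the Feller process $(\Theta,\hal)$ have a limit point $\nu$. This measure is invariant, and $\nu(f)\notin(a,a')$. But invariance gives $\nu(f)=\nu(u_T/T)\to\nu(\Lambda)\in(a,a')$, a contradiction.

Set $H=T^{-1}\int_0^Tu_t\,dt$. The moments of $M(t)^{\pm1}$ allow differentiation under the expectation, so $H$ is logarithmic. By the Markov property, $\EE H(Y(s),\hal(s))=T^{-1}\int_s^{T+s}u_t\,dt$. Differentiating at $s=0$ gives $\hG H=(u_T-u_0)/T$.\qed

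We call $(Z,\al)$ a \emph{perturbation} of a linear system if
\[dZ=(A(\al)Z+r_0)dt+\sum_l(S_l(\al)Z+r_l)dw_l+\int_\Gamma\big(G(\al(t^-),\ga)Z(t^-)+r(\ga)\big)N(dt,d\ga)\]
with predictable remainders, where $\al$ jumps at bounded rates $q_{ij}(t)$ and never at the same time as $N$. Let $\Delta(t)$ be a common bound for $|r_0|,\dots,|r_d|$ and all $|r(\ga)|$. For example, near the origin $(X,\al)$ is a perturbation of \eqref{lin} with $\Delta\le K|X(t^-)|^{1+\theta}$.

Let $H$ be logarithmic and let $\eta$ be small. Suppose that, up to some stopping time,
\begin{equation}\label{small}
\Delta(t)\le\eta|Z(t^-)|,\qquad |q_{ij}(t)-\hat q_{ij}|\le\eta.
\end{equation}
By It\^o's formula, up to that time $H(Z,\al)$ has drift $\hG H+O(\eta)$, bounded diffusion coefficients, and bounded jumps occurring at a bounded rate. Here the drift includes the compensator of the jumps. Consequently $Z$ cannot reach $0$ from a nonzero value, and the stopped martingale part of $H(Z,\al)$ is $o(t)$ a.s. Moreover, for $|p|\le1$,
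\begin{equation}\label{drift}
\hbox{the drift of }e^{pH(Z,\al)}\hbox{ equals }\big(p\,\hG H+O(|p|\eta+p^2)\big)e^{pH(Z,\al)}.
\end{equation}
If $E$ is invariant, then $\Pi Z$ is a perturbation of the quotient system. So if also $\Delta\le\eta|\Pi Z(t^-)|$, the same statements hold for a fixed linear combination of logarithmic functions of $Z$ and of $\Pi Z$. When $Z=X$, the drift is given by the generator $\G$ of $(X,\al)$.

Now let $E=E_a\subset\rr^r$, and put $C_\kappa=\{x:|\Pi x|\le\kappa|x|\}$. Suppose that the FK exponents of $E$ are less than $a^-$ and those of $\rr^r/E$ are greater than $a^+$. Lemma~\ref{loglem} gives a logarithmic function $H^u$ of $\Pi x$. It also gives one on $E$, which we extend to a logarithmic function $H^s$ on $\rr^r$. Since $E$ is invariant, the values of $\hG H^s$ on $E$ do not depend on the extension. By continuity there is $\kappa\in(0,1)$ such that
\begin{equation}\label{HH}
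\hG H^s<a^-\ \hbox{ on }C_\kappa\setminus\{0\},\qquad \hG H^u>a^+\ \hbox{ on }\rr^r\setminus E.
\end{equation}
By homogeneity, both inequalities hold with a uniform margin. If $E=\{0\}$, take $H^s=\log|x|$; the first inequality is then vacuous.

\begin{lem}\label{cone}
With this notation, there are $\delta,p>0$ such that $\overline\Lambda(X)\le a^-$ a.s.\ on the event that $X(t)\in C_\kappa\cap B_\delta$ for all large $t$. If $a^-\le0$, then also $\G e^{pH^s}\le0$ on $(C_\kappa\cap B_\delta)\setminus\{0\}$.
\end{lem}

\para{Proof.} For small $\delta$ we have $\G H^s\le a^-$ on this set. Start $H^s(X,\al)$ at an integer time at which $X\ne0$, and stop it when $X$ leaves the set. Its martingale part is $o(t)$. Since the origin is absorbing, the first assertion follows. The second follows from \eqref{drift}.\qed

\begin{lem}\label{levy}
Let $\mathcal P$ be a measurable set of paths that is closed under forward time shifts, and put $u(x,i)=\PP_{x,i}\{X\in\mathcal P\}$. Almost surely on the event that some shift of $X$ lies in $\mathcal P$, we have $u(X(t),\al(t))\to1$ as $t\to\infty$ through the rationals.
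\end{lem}

\para{Proof.} The events $\Omega_t=\{X(t+\cdot)\in\mathcal P\}$ increase with $t$. For $t\ge n$, the Markov property gives $u(X(t),\al(t))=\PP(\Omega_t|\mathcal F_t)\ge\PP(\Omega_n|\mathcal F_t)$. The right side tends to the indicator of $\Omega_n$ by L\'evy's zero-one law.\qed

\section{Instability in the First Approximation}\label{sec:inst}

We first show that a solution is likely to escape unless it starts in a thin horn around the nonexpanding subspace. The proof is a stochastic form of Chetaev's method.

\begin{lem}\label{horn}
Suppose that $\Lambda_{\max}>0$, and let $E=\{v:\Lambda(v)\le0\}$. There are $\delta_0,p,K>0$ such that for all $\delta\le\delta_0$, $x\in B_\delta\setminus E$, and $i\in\M$,
\begin{equation}\label{esc}
\PP_{x,i}\{\tau_\delta=\infty\}\le K\Big(\frac{|x|^{1+\theta}}{|\Pi x|}\Big)^p+K\delta^{\theta p}.
\end{equation}
\end{lem}

\para{Proof.} We have $E=E_a$ for small $a>0$, so \eqref{HH} holds with some $0<2a^-<a^+$. Put
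\[\Psi=e^{p((1+\theta)H^s-H^u)},\qquad U=e^{p\theta H^u},\qquad D=\{x\in B_\delta:|\Pi x|>L|x|^{1+\theta}\}.\]
The function $\Psi$ is comparable to $(|x|^{1+\theta}/|\Pi x|)^p$, and $U$ is comparable to $|\Pi x|^{\theta p}$. In $D$ we have $\Delta\le(K/L)|\Pi x|$. Fix $p$ small, $L$ large, and $\delta_0$ small. Then \eqref{drift} gives
\[\G H^u\ge c\ \hbox{ and }\ \G U\ge cU\ \hbox{ on }D,\qquad \G\Psi\le0\ \hbox{ on }D\cap C_\kappa.\]
On $D\setminus C_\kappa$ the quantities $|x|$ and $|\Pi x|$ are comparable, so $\G\Psi\le K\Psi\le KU$ there. Hence $\G(\Psi-K_1U)\le0$ on $D$ for some $K_1$. None of these constants depends on $\delta\le\delta_0$.

For $x\notin D$, the bound \eqref{esc} is trivial once $K\ge L^p$. Let $x\in D$, and let $\tau$ be the exit time from $D$. Up to and including $\tau$ we have $|X|\le K\delta$, so $H^u$ is bounded above. As its drift is at least $c$, we get $\EE\tau<\infty$. By Dynkin's formula and Fatou's lemma,
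\[\EE\,\Psi(X(\tau),\al(\tau))\le\Psi(x,i)+K\delta^{\theta p}.\]
On $\{\tau_\delta=\infty\}$ we have $0<|\Pi X(\tau)|\le L|X(\tau)|^{1+\theta}$, and so $\Psi(X(\tau),\al(\tau))\ge c$. This proves \eqref{esc}.\qed

\begin{thm}\label{instab}
If $\Lambda_{\max}>0$, the equilibrium is unstable in probability. More precisely, there is $\delta>0$ such that $\limsup_{x\to0}\PP_{x,i}\{\tau_\delta<\infty\}\ge1/2$ for every $i$.
\end{thm}

\para{Proof.} In \eqref{esc}, fix $\delta$ with $K\delta^{\theta p}\le1/2$, and let $x\to0$ in $E^\perp$.\qed

\begin{thm}\label{expo}
Suppose that the equilibrium is hyperbolic. There is $\delta>0$ such that, for all initial data, $\overline\Lambda(X)<0$ a.s.\ on the event that $X(t)\in B_\delta$ for all large $t$.
\end{thm}

\para{Proof.} Apply Lemma~\ref{cone} to $E=E_0$ with some $a^-<0$, and let $C_\kappa$ be the resulting cone. It suffices to show that, for small $\delta$, the paths in question eventually lie in $C_\kappa$. This is clear if $E_0=\rr^r$.

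Otherwise, by hyperbolicity, $E_0$ is the subspace of Lemma~\ref{horn}. Take $\delta$ so small that the last term of \eqref{esc} is at most $1/4$. Then $\PP_{x,i}\{\tau_\delta=\infty\}>1/2$ implies $|\Pi x|\le K|x|^{1+\theta}$, with $K$ independent of $\delta$. For small $\delta$ this implies $x\in C_\kappa$. Now use Lemma~\ref{levy} for the set of paths that stay in $B_\delta$. It gives $X(t)\in C_\kappa$ for all large rational $t$, and right continuity gives the same for all large $t$.\qed

\section{Nonrandom Stable Manifolds}\label{sec:man}

For a fixed $a<0$, consider the nonrandom sets
\[\Sigma_i(\delta,\e)=\big\{x:\ \PP_{x,i}\{|X(t)|\le\delta e^{at}\hbox{ for all }t\ge0\}\ge1-\e\big\}.\]
They contain $0$, lie in $\overline B_\delta$, and increase with $\delta$ and $\e$. The main step is to compare two of their points.

\begin{lem}\label{two}
Suppose that $a<0$ is not an FK exponent, and let $E=E_a$. There are $K,\vartheta>0$ such that
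\[|\Pi(x-y)|\le K(|x|\vee|y|)^\vartheta|x-y|\qquad\hbox{for all }x,y\in\Sigma_i(1,\tfrac1{10}),\ i\in\M.\]
\end{lem}

\para{Proof.} We may assume that $\Pi(x-y)\ne0$ and that $\rho=|x|\vee|y|$ is small. Run the solutions $(X^x,\al^x)$ and $(X^y,\al^y)$ from regime $i$ with the same $w$, $N$, and $N_{ij}$.

By (A1), $e^{-2Lt}|X(t)|^2$ is a supermartingale for some $L>0$. So each solution satisfies $|X(t)|\le10\rho e^{Lt}$ for all $t$ with probability at least $0.99$. Choose $s\in(0,1)$ with $sL+(1-s)a\le a/2$. Then
\[\min(10\rho e^{Lt},e^{at})\le\beta(t):=10\rho^se^{at/2}.\]
Let $\zeta$ be the first time at which $\al^x\ne\al^y$ or $|X^x|\vee|X^y|>\beta$. Put $\vartheta=s\theta$ and $\mu=|a|\theta/2$. Up to $\zeta$, the regimes separate at a rate at most $K\beta(t)^\theta$, whose integral over $[0,\infty)$ is $O(\rho^\vartheta)$. Hence the event
\[\Omega_0=\{\zeta=\infty,\ \ |X^x(t)|\vee|X^y(t)|\le e^{at}\hbox{ for all }t\}\]
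has probability at least $0.78-K\rho^\vartheta\ge3/4$.

Put $Z=X^x-X^y$. By (A2), up to and including $\zeta$ the pair $(Z,\al^x)$ is a perturbation of \eqref{lin} with
\[\Delta(t)\le K_2\rho^\vartheta e^{-\mu t}|Z(t^-)|,\qquad |q_{ij}(t)-\hat q_{ij}|\le K_2\rho^\vartheta.\]
Use \eqref{HH} with $a=a^-<a^+$, and fix small $p,\eta>0$, independent of $x$ and $y$. Define
\[D(t)=e^{-\mu t}\frac{|Z(t)|}{|\Pi Z(t)|},\qquad D^*=\frac{\eta}{K_2\rho^\vartheta},\qquad T=\inf\{t:D(t)\ge D^*\}.\]
We have to prove that $D(0)\ge cD^*$, so we may assume $D(0)<D^*$. Up to $T\wedge\zeta$ we have $\Delta\le\eta|\Pi Z(t^-)|$.

On $\{T=\zeta=\infty\}$, the drift of $H^u(Z,\al^x)$ is at least $a^+$ at all times. So $\liminf t^{-1}\log|Z(t)|\ge a^+>a$ a.s.\ on this event. This is impossible on $\Omega_0$, and therefore
\begin{equation}\label{low}
\PP\{T<\infty,\ \zeta=\infty\}\ge3/4.
\end{equation}

On the other hand, let $\Psi=e^{p(H^s-H^u)}$, which is comparable to $(|z|/|\Pi z|)^p$. By \eqref{drift}, the drift of $\Psi(Z,\al^x)$ is nonpositive when $Z\in C_\kappa$. Outside the cone $\Psi$ is bounded, so the drift is at most $K$. Thus
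\[e^{-p\mu t}\Psi(Z(t),\al^x(t))+K\int_t^\infty e^{-p\mu u}du,\]
stopped at $T\wedge\zeta$, is a nonnegative supermartingale. Its initial value is at most $KD(0)^p$, because $D(0)\ge1$. On the event in \eqref{low}, its value at $T$ is at least $c(D^*)^p$. The maximal inequality yields $3/4\le K(D(0)/D^*)^p$, as required.\qed

\begin{thm}\label{main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[{\rm(i)}] For each $a\le0$, there are nonrandom Lipschitz manifolds $W_1,\dots,W_m$ tangent to $E_a$ with the following property. For all initial data, a.s.\ on $\{\overline\Lambda(X)<a\}$,
\begin{equation}\label{capture}
X(t)\in W_{\al(t)}\quad\hbox{for all sufficiently large }t.
\end{equation}
\item[{\rm(ii)}] Suppose that the equilibrium is hyperbolic, and take $a=0$. There is $\delta>0$ such that, for all initial data, almost every path that lies in $B_\delta$ for all large $t$ converges to $0$ exponentially and satisfies \eqref{capture}.
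\end{itemize}
\end{thm}

\para{Proof.} First let $a<0$ be different from the FK exponents, and put $E=E_a$. Let $\e\le1/10$ and let $\delta$ be small. By Lemma~\ref{two}, $\Sigma_i(\delta,\e)$ is the graph of a Lipschitz map $h_i$ from a subset of $E\cap\overline B_\delta$ to $E^\perp$, with $|h_i(y)|\le K|y|^{1+\vartheta}$. Extend each component of $h_i$ to a Lipschitz function on $E\cap\overline B_\delta$, and truncate it at $\pm K|y|^{1+\vartheta}$. The resulting graph $W_i$ is closed, is tangent to $E$, and contains $\Sigma_i(\delta,\e)$.

The set of paths bounded by $\delta e^{at}$ is closed under forward shifts. On $\{\overline\Lambda(X)<a\}$, it contains some shift of $X$. Lemma~\ref{levy} then gives $X(t)\in\Sigma_{\al(t)}(\delta,\e)$ for all large rational $t$. By right continuity, \eqref{capture} follows.

For general $a\le0$, let $a_0$ be the largest FK exponent below $a$, or $-\infty$ if there is none. For $a'\in(a_0,a)$ we have $E_{a'}=E_a$. By the case just treated, on $\{\overline\Lambda(X)<a'\}$ the path eventually lies in every cone $C_\kappa$ about $E_a$. Lemma~\ref{cone} then gives $\overline\Lambda(X)\le a_0$. Letting $a'\uparrow a$ along a sequence, we see that $\{\overline\Lambda(X)<a\}=\{\overline\Lambda(X)\le a_0\}$ a.s. So the manifolds constructed for any one $a'\in(a_0,a)$ serve for $a$. This proves (i). Part (ii) follows from (i) and Theorem~\ref{expo}.\qed

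If $\Lambda_{\max}>0$, the manifolds have Lebesgue measure zero. We thus obtain a nonconvergence result that needs no quantitative lower bound on the noise.

\begin{cor}
Suppose that the equilibrium is hyperbolic and $\Lambda_{\max}>0$, and let $\delta$ be as in Theorem~{\rm\ref{main}(ii)}. If $X$ is a solution such that $X(n)$ has a density for infinitely many integers $n$, then $\limsup_{t\to\infty}|X(t)|\ge\delta$ a.s.
\end{cor}

\section{Smoothness of the Manifolds}\label{sec:smooth}

We now strengthen the regularity of the coefficients, but not that of $Q$. Of the two conditions below, the second implies the first.
\begin{itemize}
\item[(A3)] On a fixed neighborhood of $0$, the functions $b$, $\sigma_l$, and $g$ are $C^\infty$ in $x$, and each derivative is bounded uniformly in $\ga$.
\item[(A4)] These functions extend holomorphically in $x$ to a fixed neighborhood of $0$ in $\mathbb C^r$, where they are bounded uniformly in $\ga$.
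\end{itemize}

The solution of \eqref{sys} need not depend smoothly on $x$, so we use an auxiliary flow. Replace $\al$ by $\hal$, and multiply the coefficients by a smooth cutoff with small support that equals $1$ near $0$. Under (A4), do this in $\mathbb C^r=\rr^{2r}$. Let $F_t(x)$ be the resulting solution.

Given $\hal$ and $N$, the map $F_t$ is a finite composition of smooth maps and smooth stochastic flows \cite[Chapter 4]{Kun}. Its derivatives solve the differentiated equations. Their suprema over $t\le1$ have moments of all orders, uniformly in $x$. By Sobolev's inequality, $\sup_{t\le1}\|F_t\|_{C^j(B_1)}$ is integrable for each $j$. Write $F_n=f_n\circ\cdots\circ f_1$, where $f_n$ is the solution map over $[n-1,n]$. Then $DF_n(0)=M(n)$, and by the Borel--Cantelli lemma $\|f_n\|_{C^j(B_1)}\le e^{o(n)}$ a.s.

Under (A4), $DF_t(x)$ solves an equation with complex-linear coefficients for as long as the path stays where the cutoff equals $1$. It is therefore complex linear during that time. Apply this to a countable dense set of $x$, and use the $C^1$ bound on each interval $[n-1,n]$. It follows that $f_n$ is holomorphic on a ball of radius $e^{-o(n)}$.

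The next lemma is the usual random stable manifold theorem \cite{Ru}. We include the Lyapunov--Perron proof of the form needed here.

\begin{lem}\label{LP}
Assume {\rm(A3)}. Let $a<0$ differ from all $\chi_j$, and put $P=P_a$. Almost surely, there are $\varrho>0$ and a smooth map $h$ from a neighborhood of $0$ in ${\rm ran}\,P$ to $\ker P$, with $h(0)=0$ and $Dh(0)=0$, such that
\[\psi(x):=(I-P)x-h(Px)\]
vanishes whenever $\sup_ne^{-an}|F_n(x)|\le\varrho$. Under {\rm(A4)}, the maps $y\mapsto e^{-an}F_n(y+h(y))$, $n\ge0$, are holomorphic and uniformly bounded on a common complex ball about $0$.
\end{lem}

\para{Proof.} Put $R_k(x)=f_k(x)-Df_k(0)x$. Define
\[T(n,k)=M(n)PM(k)^{-1}\ \hbox{ for }k\le n,\qquad T(n,k)=-M(n)(I-P)M(k)^{-1}\ \hbox{ for }k>n.\]
By \eqref{met}, there is $c>0$ such that $|T(n,k)|\le K_\e e^{a(n-k)-c|n-k|+\e k}$ for every $\e>0$, with $K_\e$ random and finite.

Let $\mathbb B_a$ be the Banach space of sequences with norm $\sup_ne^{-an}|x_n|$. Each $R_k$ vanishes to second order at $0$ and has $C^j$ norms at most $e^{o(k)}$. So ${\bf x}\mapsto(R_k(x_{k-1}))_k$ is a smooth map from the unit ball of $\mathbb B_a$ to $\mathbb B_{3a/2}$, with zero derivative at $0$. The kernel $T$ maps $\mathbb B_{3a/2}$ boundedly into $\mathbb B_a$. By the implicit function theorem, for small $y\in{\rm ran}\,P$ the equation
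\begin{equation}\label{perron}
x_n=M(n)y+\sum_{k\ge1}T(n,k)R_k(x_{k-1}),\qquad n\ge0,
\end{equation}
has a unique small solution in $\mathbb B_a$, and it is smooth in $y$. This solution satisfies $x_n=f_n(x_{n-1})$ and $Px_0=y$. Put $h(y)=x_0-y$.

Conversely, let $(x_n)$ be an orbit of small norm in $\mathbb B_a$. Subtracting the sum in \eqref{perron} from it leaves a solution of the linear recursion that lies in $\mathbb B_a$. Such a solution has the form $M(n)y$ with $y\in{\rm ran}\,P$, and here $y=Px_0$. Uniqueness gives $\psi(x_0)=0$.

Under (A4), the map defined by the $R_k$ is holomorphic on a small ball of the complexification of $\mathbb B_a$. The holomorphic implicit function theorem gives the last assertion.\qed

We also need Fefferman's finiteness theorem \cite{Fef}, in the following form. Given integers $n,k\ge1$, there are constants $k^\#$ and $A^\#$ with this property. Let $Y\subset\rr^n$ be finite, and let $f:Y\to\rr$, $s:Y\to[0,\infty)$, and $L>0$. Suppose that each subset of $Y$ with at most $k^\#$ points admits a function $\tilde h$ with $\|\tilde h\|_{C^{k+1}(\rr^n)}\le L$ and $|\tilde h-f|\le Ls$ on that subset. Then a single function satisfies both bounds, the second on all of $Y$, with $A^\#L$ in place of $L$.

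\begin{thm}\label{smooth}
Assume {\rm(A1)--(A3)}. For each integer $k\ge1$, the manifolds in Theorem~{\rm\ref{main}} can be chosen of class $C^k$.
\end{thm}

\para{Proof.} By the proof of Theorem~\ref{main}, we may assume that $a<0$ differs from all $\chi_j$. It suffices to place $\Sigma_i(\delta,\e)$ in a $C^k$ manifold tangent to $E=E_a$, for some $\delta,\e>0$. We may also assume that $\{0\}\ne E\ne\rr^r$.

Take $r$ independent copies $F^1,\dots,F^r$ of the auxiliary flow, each with $\hal(0)=i$. Let $\psi^j$ and $P^j$ be the corresponding objects of Lemma~\ref{LP}. A vector outside $E$ that is independent of the $j$th copy a.s.\ lies outside ${\rm ran}\,P^j$. So each new copy lowers the dimension of the intersection of these ranges, until that intersection equals $E$. Hence the differential of $(\psi^1,\dots,\psi^r)$ at $0$ a.s.\ has kernel $E$. By the implicit function theorem, the common zeros of the $\psi^j$ near $0$ lie on a smooth graph tangent to $E$.

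For an integer $L$, let $\Omega_L$ be the set of outcomes for which there is a map $\tilde h:E\to E^\perp$ with
\begin{equation}\label{interp}
\|\tilde h\|_{C^{k+1}(E)}\le L,\qquad |\tilde h(y)|\le L|y|^2,
\end{equation}
whose graph contains every $x$ satisfying
\begin{equation}\label{all}
|F_n^j(x)|\le L^{-1}e^{an}\qquad\hbox{for all }n\ge0\hbox{ and }j\le r.
\end{equation}
These sets increase to a set of full probability. Fix $L$ such that $\Omega_L$ has outer probability greater than $1/2$.

Let $k^\#$ be Fefferman's constant for $\dim E$ and $k$, and put $\e=1/(10rk^\#)$. Take $\delta\le1/L$ small, and let $x\in\Sigma_i(\delta,\e)$. As long as $|X(t)|\le\delta e^{at}$ and $\al=\hal$, we have $X(t)=F_t(x)$. During this time the two regimes separate at a rate at most $K\delta^\theta e^{a\theta t}$. So with probability at least $1-\e-K\delta^\theta\ge1-2\e$, we have $|F_n(x)|\le\delta e^{an}$ for all $n$.

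It follows that any $k^\#$ points of $\Sigma_i(\delta,\e)$ satisfy \eqref{all} simultaneously with probability at least $4/5$. This event meets $\Omega_L$. Thus any $k^\#$ points of $\Sigma_i(\delta,\e)$ lie on the graph of some map satisfying \eqref{interp}.

Recall that $\Sigma_i(\delta,\e)$ is the graph of a continuous map $h_i$ over a set $\Sigma'\subset E$. By \eqref{interp}, $|h_i(y)|\le L|y|^2$ on $\Sigma'$. Put $f=h_i$ and $s=0$ on $\Sigma'$, and put $f=0$ and $s(y)=|y|^2$ on $E\setminus\Sigma'$. Take finite sets $Y$ increasing to a countable set that contains dense subsets of both $\Sigma'$ and $E\setminus\Sigma'$. Apply the finiteness theorem to each component of $f$ on each $Y$. By the Arzel\`a--Ascoli theorem, the resulting maps have a limit point of class $C^k$. It agrees with $h_i$ on $\Sigma'$ and is $O(|y|^2)$. Its graph is the required manifold.\qed

\section{Analytic Coefficients}\label{sec:an}

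The manifolds $W_i$ contain the tails of the convergent paths, but they may also contain points that never converge. In the analytic case the local stable set can be identified exactly. If $E_0=\rr^r$, Lemma~\ref{cone} already gives asymptotic stability in probability, so we leave that case aside.

\begin{thm}\label{analytic}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(A4)}. Suppose that the equilibrium is hyperbolic and $\Lambda_{\max}>0$. Then there is a nonrandom analytic map $\Phi$ from a neighborhood of $0$ in $\rr^r$ to a Euclidean space, with $\Phi(0)=0$ and $\ker D\Phi(0)=E_0$, and there are $\delta,p,c,K>0$, such that the following hold for all $x\in B_\delta$ and $i\in\M$.
\begin{itemize}
\item[{\rm(i)}] If $\Phi(x)=0$, then $\Phi(X(t))=0$ for all $t<\tau_\delta$ a.s., and
\[\PP_{x,i}\{\tau_\delta=\infty,\ \overline\Lambda(X)<0\}\ge1-K|x|^p.\]
\item[{\rm(ii)}] If $\Phi(x)\ne0$, then $\EE_{x,i}\,e^{c\tau_\delta}\le K|\Phi(x)|^{-p}$.
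\end{itemize}
The map $\Phi$ depends on $Q$ only through $\widehat Q$.
\end{thm}

The plan is to find a $\Phi$ for which $\Phi(X)$ is a perturbation of a linear system whose FK exponents are all positive. Its zero set then plays the part of the invariant subspace assumed in \cite{Str}.

We recall the facts that we need; see \cite[Chapter II]{GR}. The ring $\OO$ of real convergent power series in $r$ variables is Noetherian and local, with maximal ideal $\mm$. Every ideal satisfies $\JJ=\bigcap_k(\JJ+\mm^k)$ by Krull's theorem. By Nakayama's lemma, $\KK\subset\JJ+\mm\KK$ implies $\KK\subset\JJ$ for ideals $\JJ$ and $\KK$. Finally, division can be done with bounds. Given finitely many germs $\varphi_j$ and a complex neighborhood $U$ of $0$, there are a neighborhood $U'$ of $0$ and a constant $K$ with this property. Every bounded holomorphic $f$ on $U$ whose germ lies in the ideal generated by the $\varphi_j$ equals $\sum c_j\varphi_j$ on $U'$, with $c_j$ holomorphic and $\sup_{U'}|c_j|\le K\sup_U|f|$.

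\para{Proof of Theorem \ref{analytic}.} Write $E=E_0$. Consider the following operators on $\OO$, with the coefficients taken in regime $i$:
\[\mathcal A_i\varphi=D\varphi\,b+\tfrac12\sum_lD^2\varphi(\sigma_l,\sigma_l),\qquad \mathcal S_{il}\varphi=D\varphi\,\sigma_l,\qquad \mathcal T_{i\ga}\varphi=\varphi\circ({\rm id}+g(\cdot,i,\ga))-\varphi.\]
Call an ideal \emph{invariant} if these operators preserve it, for $\pi$-a.e.\ $\ga$. The ideal $\mm$ is invariant. So are sums and countable intersections of invariant ideals and, by the product rule, their products. For $\JJ\subset\mm$, put
\[{\rm Tan}\,\JJ=\{v:D\varphi(0)v=0\hbox{ for all }\varphi\in\JJ\}.\]

Let $\mathfrak F$ be the family of invariant ideals $\JJ\subset\mm$ with ${\rm Tan}\,\JJ=E$. Since $E$ is invariant, this family contains $\{\varphi\in\mm:D\varphi(0)E=0\}$. Let $\II$ be the intersection of all members of $\mathfrak F$. For $\JJ\in\mathfrak F$ and $k\ge2$, we have $\JJ+\mm^k\in\mathfrak F$. For fixed $k$, the intersection of these ideals is attained by finitely many of them, because $\OO/\mm^k$ is finite-dimensional. So $\II$ is the intersection of countably many members of $\mathfrak F$, each containing a power of $\mm$. In particular, $\II$ is invariant.

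\smallskip\noindent\emph{Step 1: ${\rm Tan}\,\II=E$.} Let $\JJ\in\mathfrak F$ contain $\mm^k$. Apply It\^o's formula to $\varphi(F_t(x))$ for polynomials $\varphi$, and differentiate at $x=0$. This shows that the operators $F_t^*\varphi=\varphi\circ F_t$ on $\OO/\mm^k$ solve the finite-dimensional linear equation
\[dF_t^*=F_{t^-}^*\Big(\mathcal A_{\hal}\,dt+\sum_l\mathcal S_{\hal l}\,dw_l+\int_\Gamma\mathcal T_{\hal(t^-)\ga}N(dt,d\ga)\Big).\]
Its coefficients preserve $\JJ/\mm^k$. So almost surely $\varphi\circ F_n\in\JJ$ for all $\varphi\in\JJ$ and all $n$.

Since ${\rm Tan}\,\JJ=E$, there is a vector-valued germ $\varphi$ with components in $\JJ$ and $D\varphi(0)=\Pi$. Apply Lemma~\ref{LP} with $a<0$ larger than every negative $\chi_j$, so that $P=P_0$. Let $\KK$ be the random ideal generated by the components of $\psi$. Note that $x-\psi(x)=Px+h(Px)$. By Taylor's formula, componentwise,
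\[\varphi(F_n(x))-\varphi\big(F_n(Px+h(Px))\big)\equiv\Pi M(n)\psi(x)\pmod{\mm\KK}.\]
The first term has components in $\JJ$. Multiply by $(I-P)M(n)^{-1}$, and use \eqref{key} and $(I-P)\psi=\psi$. We obtain
\[\psi(x)\equiv-(I-P)M(n)^{-1}\varphi\big(F_n(Px+h(Px))\big)\pmod{\JJ+\mm\KK}.\]
By \eqref{key}, Lemma~\ref{LP}, and Cauchy's estimates, each Taylor coefficient of the right side is at most $e^{an+o(n)}$ in absolute value. The ideal $\JJ+\mm\KK$ contains $\mm^k$, so we may let $n\to\infty$ in $\OO/\mm^k$. This gives $\KK\subset\JJ+\mm\KK$, and hence $\KK\subset\JJ$.

Intersecting over countably many $\JJ$, we find that $\KK\subset\II$ a.s. Therefore the nonrandom subspace ${\rm Tan}\,\II$ a.s.\ lies in $\ker D\psi(0)={\rm ran}\,P_0$. This forces ${\rm Tan}\,\II\subset E$. The opposite inclusion is clear. Thus $\II$ is the smallest member of $\mathfrak F$.

\smallskip\noindent\emph{Step 2: the linear system associated with $\II$.} The operators $\mathcal A_i$, $\mathcal S_{il}$, and $\mathcal T_{i\ga}$ act on the finite-dimensional space $\II/\mm\II$. By Krull's theorem and finite dimensionality, $\II\cap(\mm\II+\mm^k)=\mm\II$ for some $k$. So this space is an invariant subquotient of $\OO/\mm^k$. On $\OO/\mm^k$, composition with ${\rm id}+g$ and its inverse are bounded uniformly in $\ga$, by (A2) and (A4). The transposed operators therefore define a linear system on $V=(\II/\mm\II)^*$. We claim that all its FK exponents are positive.

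For $v\in\rr^r$, define $\ell_v\in V$ by $\ell_v(\varphi)=D\varphi(0)v$. The map $v\mapsto\ell_v$ intertwines \eqref{lin} with the system on $V$, and its kernel is $E$ by Step 1. By Lemma~\ref{FKlem} and hyperbolicity, $\Lambda(\ell_v)>0$ for $v\notin E$.

Let $V_0=\{\ell\in V:\Lambda(\ell)\le0\}$, which is an invariant subspace. Let $\II_1$ consist of the elements of $\II$ annihilated by $V_0$. This is an ideal because it is a subspace between $\mm\II$ and $\II$, and it is invariant. If $v\in{\rm Tan}\,\II_1$, then $\ell_v$ annihilates $\II_1$. So $\ell_v\in V_0$, and hence $v\in E$. Thus $\II_1\in\mathfrak F$. By minimality $\II_1=\II$, which means that $V_0=\{0\}$.

\smallskip\noindent\emph{Step 3: conclusion.} Let the components of $\Phi$ be elements of $\II$ that form a basis of $\II/\mm\II$. They generate $\II$ by Nakayama's lemma, and $\ker D\Phi(0)=E$. Invariance and division with bounds give
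\[\mathcal A_i\Phi=\tilde A(x,i)\Phi,\qquad\mathcal S_{il}\Phi=\tilde S_l(x,i)\Phi,\qquad\mathcal T_{i\ga}\Phi=\tilde G(x,i,\ga)\Phi.\]
The matrices here are holomorphic and bounded on one neighborhood of $0$, uniformly in $\ga$. Their values at $x=0$ are the coefficients of the system on $V$, in the coordinates $\ell\mapsto\ell(\Phi)$. Take $\delta$ so small that jumps from $B_\delta$ stay well inside the domain of $\Phi$. By It\^o's formula, up to and including $\tau_\delta$ the process $Z=\Phi(X)$ is a perturbation of the system on $V$, with $\Delta\le K\delta|Z(t^-)|$.

By Step 2 and Lemma~\ref{loglem}, there is a logarithmic $H$ on $V$ with $\hG H>0$. Let $\Phi(x)\ne0$. By \eqref{drift}, for small $p$, $\delta$, and $c$, the process $e^{ct-pH(Z,\al)}$ stopped at $\tau_\delta$ is a supermartingale. Since $Z$ is bounded up to and including $\tau_\delta$, this proves (ii).

If $\Phi(x)=0$, Gronwall's inequality for $\EE|Z(t\wedge\tau_\delta)|^2$ shows that $Z=0$ up to $\tau_\delta$. The zeros of $\Phi$ near $0$ satisfy $|\Pi x|\le K|x|^2$. For small $\delta$, the solution therefore stays before $\tau_\delta$ in the cone of Lemma~\ref{cone}, taken with $a^-<0$. For $x\ne0$, the process $e^{pH^s(X,\al)}$ stopped at $\tau_\delta$ is then a supermartingale. Hence $\PP_{x,i}\{\tau_\delta<\infty\}\le K|x|^p$. The same lemma gives $\overline\Lambda(X)<0$ on $\{\tau_\delta=\infty\}$, and (i) follows.\qed

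\section{Examples}\label{sec:exm}

All three examples have a single regime, no jumps, and a scalar Brownian motion. Condition (A1) can be arranged by cutting off the nonlinear terms away from the origin.

\begin{exm}{\rm
Let $f$ be a homogeneous polynomial of degree $k\ge2$ on $\rr^n$. Consider
\[dX_0=X_0\,dt+f(Y)\,dw,\qquad dY=-Y\,dt.\]
Here $E_0=\{x_0=0\}$, and $X_0(t)=e^t\big(x_0+f(y)\int_0^te^{-(k+1)s}dw\big)$. The random stable manifold is the smooth hypersurface $x_0=-f(y)\int_0^\infty e^{-(k+1)s}dw$. A given point lies on it with positive probability only if $x_0=f(y)=0$. So the zero set in Theorem~\ref{analytic} is that of $(x_0,f(y))$. It can be singular, and its dimension can be less than $\dim E_0$. In particular, the manifolds of Theorem~\ref{main} cannot in general be chosen invariant.}
\end{exm}

The other two examples come from one time-dependent system. It exchanges an expanding and a contracting direction by means of small perturbations. That idea goes back to Ma\~n\'e and Bochi \cite{Boc}. Here the exchanges are driven by a slow double-well diffusion.

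Choose a smooth $2\pi$-periodic function $h$ that is positive on $(-\pi/4,\pi/4)$, negative on $(\pi/4,7\pi/4)$, and equal to $-2\log|\tan v|$ near $\pm\pi/4$. Then $k(v)=4+h'(v)\sin2v$ vanishes near the zeros of $h$. So the functions $k_\pm=k\,{\bf 1}_{\{\pm h>0\}}$ are smooth, and $|h|\ge c$ on their supports. For $t>e$, put $R=R(t)=(\log t)^{1/4}$ and $u=Rh(v)$. Consider the Stratonovich system
\begin{equation}\label{ex}
\begin{aligned}
dv&=-R^{-1}\sin2v\,dt+R^{-2}dw,\\
dz_1&=\big[(1+\dot Rh)z_1-k_-e^uz_2\big]dt+R^{-1}h'z_1\circ dw,\\
dz_2&=\big[-3z_2+k_+e^{-u}z_1\big]dt.
\end{aligned}
\end{equation}
The off-diagonal coefficients are $O(e^{-cR})$. Thus the equation for $z$ tends to $\dot z={\rm diag}(1,-3)z$ as $t\to\infty$.

\begin{lem}\label{exlem}
For every initial time and initial value of $v$, the fundamental matrix of the equation for $z$ has norm at most $e^{-t+o(t)}$ a.s.
\end{lem}

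\para{Proof.} We first show that
\begin{equation}\label{avg}
\int^tk_+(v(s))ds=2t+o(t)\quad\hbox{a.s.}
\end{equation}
For frozen $R$, the generator of $v$ is $\mathcal L_R=\frac12R^{-4}e^{-U}\partial_v(e^U\partial_v)$, where $U=R^3\cos2v$. Its invariant law $\nu_R$ on the circle has density proportional to $e^U$. By symmetry, $\nu_R\to\frac12(\delta_0+\delta_\pi)$ as $R\to\infty$. Since $k_+(0)=4$ and $k_+(\pi)=0$, we get $\nu_R(k_+)\to2$.

The equation $\mathcal L_R\Upsilon=k_+-\nu_R(k_+)$ has a periodic solution, given by $\Upsilon(0)=0$ and
\[\Upsilon_v=2R^4e^{-U}\Big(c_R+\int_0^v(k_+-\nu_R(k_+))e^U\Big),\]
where $c_R$ is chosen so that $\Upsilon_v$ has mean zero. This formula gives
\[|\Upsilon|+|\Upsilon_v|+|\Upsilon_R|\le Ke^{KR^3}=t^{o(1)}.\]
By It\^o's formula, $\int^t(k_+-\nu_R(k_+))ds$ equals the increment of $\Upsilon$ minus $\int^t\Upsilon_R\dot R\,ds$ and $\int^t\Upsilon_vR^{-2}dw$. The first integral is at most $t^{o(1)}$ in size, because $\dot R\le1/t$. The second is a martingale with quadratic variation at most $t^{1+o(1)}$. All three terms are thus $o(t)$ a.s., and \eqref{avg} follows.

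Next, $du=(4-k+\dot Rh)dt+R^{-1}h'\circ dw$. The substitution $y=z_1-e^uz_2$ therefore makes the system triangular:
\[dy=(1-k_++\dot Rh)y\,dt+R^{-1}h'y\circ dw,\qquad dz_2=\big[(k_+-3)z_2+k_+e^{-u}y\big]dt.\]
By \eqref{avg}, both diagonal equations have fundamental solutions $e^{-t+o(t)}$. Since $u=o(t)$, variation of constants completes the proof.\qed

To make \eqref{ex} autonomous, let $\rho(t)$ be a smooth function that decreases strictly to $0$. We store both $t$ and $v$ in the planar variable $\xi=\rho(t)(\cos v,\sin v)$. With $\xi^\perp=(-\xi_2,\xi_1)$, it satisfies
\[d\xi=(\dot\rho/\rho)\,\xi\,dt+\xi^\perp\circ dv.\]
This gives an equation for $X=(\xi,z)\in\rr^4$, for $\xi\ne0$.

Start this equation from the uniform law on a small ball $B_\delta$. Its solution maps are diffeomorphisms onto their images, so every $X(n)$ has a density. For both choices of $\rho$ below, Lemma~\ref{exlem} shows that the fundamental matrix for $z$ is $O(\rho(t))$ a.s. Since $z(0)$ can be arbitrarily small, the event
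\begin{equation}\label{event}
|z(t)|\le|\xi(t)|<\delta/2\quad\hbox{for all }t
\end{equation}
has positive probability. By Fubini's theorem, we obtain the following property.

\begin{itemize}
\item[$(*)$] For every small $\delta>0$ and every Borel set $W$ of Lebesgue measure zero, there is an initial point from which, with positive probability, the solution satisfies \eqref{event}, tends to $0$, and lies outside $W$ at every integer time.
\end{itemize}

\begin{exm}\label{flat}{\rm
Take $\rho=1/\log R$, so that $R=e^{1/|\xi|}$ and $t=\exp(R^4)$ for all $\xi\ne0$. The functions $R^{-1}$, $\dot R$, $\dot\rho/\rho$, $k_-e^u$, and $k_+e^{-u}$ vanish to infinite order at $\xi=0$, together with all their derivatives. So we obtain an It\^o equation with $C^\infty$ coefficients on $\rr^4$ that agrees to infinite order at the origin with
\[\dot x={\rm diag}(0,0,1,-3)\,x.\]
By Lemma~\ref{exlem}, \emph{every} solution with $\xi(0)\ne0$ tends to the origin a.s. After a cutoff away from the origin, (A1)--(A3) hold and $(*)$ persists. Hence hyperbolicity cannot be dropped from Theorem~\ref{main}(ii), even if the manifolds are replaced by arbitrary null sets. By Theorem~\ref{instab}, the origin is still unstable in probability.}
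\end{exm}

\begin{exm}\label{C1}{\rm
Take $\rho=e^{-t/2}$. Multiply the nonlinear terms in the equations for $z$ by a smooth, compactly supported function of $z/|\xi|$ that equals $1$ near the closed unit ball. Every component of the nonlinear terms, including the It\^o correction, then has the form $\rho\,\Xi(t,v,z/\rho)$. Here $\Xi$ and its derivatives tend to $0$ uniformly as $t\to\infty$. Moreover, $\Xi$ is either independent of its last argument or has a fixed compact support in it. Since $\rho\,\partial_\rho=-2\partial_t$ on functions of $t$, such a term is $C^1$ and has zero derivative on $\{\xi=0\}$.

The coefficients are thus $C^1$ near the origin, with
\[Db(0)={\rm diag}(-\tfrac12,-\tfrac12,1,-3),\qquad D\sigma(0)=0.\]
So the linearization is a deterministic hyperbolic saddle. The cutoff is inactive on the event \eqref{event}, and therefore $(*)$ holds. Thus Theorem~\ref{main} is false if the bound $K\rho^\theta$ on the remainders in (A2) is weakened to $o(1)$. This parallels Pugh's $C^1$ counterexample in Pesin theory \cite{Pugh}.}
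\end{exm}

\section{Further Remarks}\label{sec:fur}

Under (A1) and (A2), convergence to a hyperbolic equilibrium takes place inside nonrandom manifolds whose dimension is determined by the Furstenberg--Kifer filtration. Several questions remain. The derivative in Example~\ref{C1} approaches its value at the origin only at the rate $(\log\log(1/\rho))^{-1/4}$, and we have not located the threshold between this rate and the H\"older rates. The example also leaves open whether Theorem~\ref{instab} holds for all $C^1$ coefficients. The manifolds of Theorem~\ref{smooth} depend on $k$, and we do not know whether they can be chosen $C^\infty$. Finally, singular linearized jumps are excluded, because a fixed vector then need not have a nonrandom growth rate.

\begin{thebibliography}{99}\small
\bibitem{Arn} L. Arnold, \emph{Random Dynamical Systems}, Springer, 1998.
\bibitem{Bax} P.H. Baxendale, Invariant measures for nonlinear stochastic differential equations, in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1486, Springer, 1991.
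\bibitem{BS} M. Bena\"{\i}m and E. Strickler, Random switching between vector fields having a common zero, \emph{Ann. Appl. Probab.} 29 (2019), 326--375.
\bibitem{Boc} J. Bochi, Genericity of zero Lyapunov exponents, \emph{Ergodic Theory Dynam. Systems} 22 (2002), 1667--1696.
\bibitem{CLL} Z. Chen, Y. Li, and Z. Li, Randomized coordinate gradient descent almost surely escapes strict saddle points, arXiv:2508.07535.
\bibitem{Fef} C. Fefferman, A sharp form of Whitney's extension theorem, \emph{Ann. of Math.} 161 (2005), 509--577.
\bibitem{FK} H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, \emph{Israel J. Math.} 46 (1983), 12--32.
\bibitem{GR} R.C. Gunning and H. Rossi, \emph{Analytic Functions of Several Complex Variables}, Prentice-Hall, 1965.
\bibitem{Hen} H. Hennion, Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 265--278.
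\bibitem{Kh} R.Z. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{KZY} R.Z. Khasminskii, C. Zhu, and G. Yin, Stability of regime-switching diffusions, \emph{Stochastic Process. Appl.} 117 (2007), 1037--1051.
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge Univ. Press, 1990.
\bibitem{MS} S.-E.A. Mohammed and M. Scheutzow, The stable manifold theorem for stochastic differential equations, \emph{Ann. Probab.} 27 (1999), 615--652.
\bibitem{NY} D.H. Nguyen and G. Yin, Stability of regime-switching diffusion systems with discrete states belonging to a countable set, arXiv:1710.02887.
\bibitem{NYZ} D.H. Nguyen, G. Yin, and C. Zhu, Certain properties related to well posedness of switching diffusions, arXiv:1706.06670.
\bibitem{Pem} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990), 698--712.
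\bibitem{Pugh} C. Pugh, The $C^{1+\alpha}$ hypothesis in Pesin theory, \emph{Publ. Math. IH\'ES} 59 (1984), 143--161.
\bibitem{RT} O. Raimond and P. Tarr\`es, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978.
\bibitem{Ru} D. Ruelle, Ergodic theory of differentiable dynamical systems, \emph{Publ. Math. IH\'ES} 50 (1979), 27--58.
\bibitem{Str} E. Strickler, Randomly switched vector fields sharing a zero on a common invariant face, arXiv:1810.06331.
\bibitem{YY} Z. Yang and G. Yin, Stability of nonlinear regime-switching jump diffusions, arXiv:1401.4471.
\bibitem{YX} G. Yin and F. Xi, Stability of regime-switching jump diffusions, \emph{SIAM J. Control Optim.} 48 (2010), 4525--4549.
\end{thebibliography}

\end{document}
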